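\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}[section]

\title{On the approximation error of linear robustness certificates:
a proof by one telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear relaxation methods certify a neural network by replacing it with an
affine function. Tang \cite{tang} proved that, when each neuron is enclosed
between two parallel lines, the loss from this replacement is at most a
weighted sum of the distances between the lines. The existing argument shows
that the network lies between a lower and an upper affine function, and then
computes their difference. In this paper, we prove the bound without either
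step. The error of a single affine function telescopes along the forward pass
of the network, and each term is controlled by the width of one layer. The same
proof applies to lines that are not parallel. We also give short proofs of the
four results of \cite{tang} on ReLU networks, with second moments in place of
Gaussian computations, and show that the general bound is attained.
\end{abstract}

\section{Introduction}
Let $\tilde f$ be an $m$-layer neural network whose outputs are classification
margins, and let $X$ be the $\ell_\infty$-ball of radius $\epsilon$ around a
test point $x_0$. The prediction at $x_0$ withstands every attack in $X$ if
\begin{equation}
\label{eqn:attack}
\min_{x\in X}\tilde f_i(x)
\end{equation}
is positive for each margin $i$. Verifying properties of ReLU networks is
NP-complete \cite{reluplex}, so one often minimizes an affine lower bound $T_L$
instead of $\tilde f$.

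How far below \eqref{eqn:attack} can the answer be? For relaxations by parallel
lines, the main result of Tang \cite[Proposition~3.1]{tang} bounds the loss in
terms of the network weights and the layer-wise relaxation widths. Our purpose
is to give a simpler proof of that result.

\subsection{Related Works}
We recall the certificates in question, and then the arguments closest to ours.

\paragraph{Linear relaxations and interval bounds}
Parallel bounding lines are used by Fast-Lin \cite{fastlin}, by Wong and Kolter
\cite{wong}, and by DeepZ \cite{deepz}. CROWN \cite{crown} lets the two slopes
differ, and \cite{salman} places all these methods in one framework. The ranges
on which the lines must be valid can be supplied by interval bound propagation
(IBP) \cite{ibp,crownibp}. Lyu et al.\ \cite{lyu} explain that a linear
certificate can lose to IBP when its lower lines dip below the interval bounds.
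This is also the mechanism behind Proposition~\ref{prop:unroll} below.

\paragraph{Existing proofs of the error bound}
The proof in \cite{tang} rests on three facts about the multi-layer functions
$T_L$ and $T_U$:
\begin{enumerate}
\item[(a)] $T_L\preceq\tilde f\preceq T_U$, by an induction modeled on
\cite{crown};
\item[(b)] $T_L$ and $T_U$ have the same linear part;
\item[(c)] the constant $T_U-T_L$ is the weighted sum of widths, by unrolling
the two bias recursions.
\end{enumerate}
The shortest treatment we know is that of Albool and Shoukry
\cite[Theorem~4.2]{bernbrs}, who establish (a)--(c) with a backward induction
that carries both offsets. They work with Bernstein activations, but their
argument uses only the parallel lines, and the error bound follows from it at
once. Facts (a)--(c) can also be obtained from the description of Fast-Lin by
Zhu et al.\ \cite{zhu} as a linear network with bounded perturbations injected
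at each layer, by minimizing and maximizing over the perturbations.

\paragraph{Telescoping arguments}
Writing a global error as a sum of transported local errors is classical; in
numerical analysis it is called Lady Windermere's fan \cite{hnw}. The sequence
that we telescope is also known: the proof of (a) in
\cite[Proposition~A.1]{tang} shows that it is monotone. Zhu et al.\
\cite[Proposition~1]{zhu} observe that a certificate is exact if the forward
pass from its minimizer lies on the selected lines. This corresponds to the
case in which all our terms vanish.

\paragraph{Our contribution}
We observe that the size of the steps of this sequence gives the error bound
directly, so that (a)--(c) can be left out. The proof
(Appendix~\ref{app:main}) starts from the definitions and consists of one
telescoping sum and the triangle inequality. It never compares $T_L$ with
$T_U$, solves no recursion, and optimizes over no perturbation. The theorem was
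elementary to begin with; the gain is that its three intermediate facts are
removed. Indeed, the same proof works in settings where each of them is false.
No result from the literature is needed in any of our proofs.

\subsection{Notation}
\paragraph{Networks and sub-networks}
We keep close to the notation of \cite{tang}. Layer $j$ is the map
$f^j(y)=g^j(W^jy+b^j)$ from $\mathbb{R}^{d_{j-1}}$ to $\mathbb{R}^{d_j}$, where
$g^j$ acts element-wise and is non-decreasing. The sub-network on layers
$j,\dots,\ell$, without its last activation, is
\[
\tilde f^{j:\ell}(x):=W^\ell\,(f^{\ell-1}\circ\dots\circ f^{j})(x)+b^\ell .
\]
If the outputs are converted to class margins, then $(W^m,b^m)$ denotes the
last affine map after the conversion, as it does in the proofs of \cite{tang}.

\paragraph{General notation}
$W_i$ is row $i$ of $W$, $\vec 1$ is the all-ones vector, and
$[n]=\{1,\dots,n\}$. The order $\preceq$ and the operations $|\cdot|$,
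$[\cdot]_+=\max(\cdot,0)$ and $[\cdot]_-=\min(\cdot,0)$ are element-wise. The
input constraint for layer $j+1$ is a hyper-rectangle
$X^j:=\{y:\alpha^j\preceq y\preceq\beta^j\}$. An extremum that is not attained
is read as an infimum or supremum.

\section{LinApprox: The backward construction of linear certificates}
This section recalls the construction called LinApprox in \cite{tang}. It
starts from a pair of lines for each neuron.

\begin{defn}[Single-layer relaxation]
\label{defn:single}
A relaxation of $f^j$ with pre-activation bounds $(\hat\alpha^j,\hat\beta^j)$
is a pair of maps
\[
T_L^j(y)=D_L^j(W^jy+b^j)+b_L^j,\qquad T_U^j(y)=D_U^j(W^jy+b^j)+b_U^j,
\]
with $D_L^j,D_U^j$ diagonal, such that
$T_L^j(y)\preceq f^j(y)\preceq T_U^j(y)$ whenever
$\hat\alpha^j\preceq W^jy+b^j\preceq\hat\beta^j$. It is a
\textbf{parallelogram relaxation} if $D_L^j=D_U^j=:D^j$.
\end{defn}

As in \cite{tang}, the pre-activation bounds used for a sub-network
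$\tilde f^{\ell-k:\ell}$ are required to be valid on its input constraint:
\begin{equation}
\label{eqn:valid}
\hat\alpha^j\preceq\tilde f^{\ell-k:j}(x)\preceq\hat\beta^j
\qquad\text{for } x\in X^{\ell-k-1},\quad \ell-k\le j<\ell .
\end{equation}

\begin{defn}[Multi-layer approximation]
\label{defn:multi}
Set $W_L^{\ell:\ell}=W^\ell$ and $b_L^{\ell:\ell}=b^\ell$. For
$j=\ell-1,\dots,\ell-k$, write $A=W_L^{j+1:\ell}$ and
$P=[A]_+D_L^j+[A]_-D_U^j$, and set
\[
W_L^{j:\ell}=PW^j,\qquad
b_L^{j:\ell}=Pb^j+[A]_+b_L^j+[A]_-b_U^j+b_L^{j+1:\ell}.
\]
Let $T_L^{j:\ell}(y):=W_L^{j:\ell}y+b_L^{j:\ell}$. Exchanging $L$ and $U$
throughout defines $T_U^{j:\ell}$.
\end{defn}

This is the recursion run by \cite[Algorithm~2]{tang}. There $P$ is written as
$AD_U^j+[A]_+(D_L^j-D_U^j)$ for the lower function and as
$AD_U^j+[-A]_+(D_U^j-D_L^j)$ for the upper one. These agree with our
expressions because $A=[A]_++[A]_-$ and $[-A]_+=-[A]_-$. For parallelogram
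relaxations $P=AD^j$, so we drop the subscript of the matrices and write
\[
W^{j:\ell}=W^\ell D^{\ell-1}W^{\ell-1}\cdots D^jW^j .
\]

\section{Main result}
The two inequalities in \eqref{eqn:tang} below are
\cite[Proposition~3.1]{tang}, under the same hypotheses.

\begin{restatable}[Error of parallelogram relaxation]{proposition}{mainbound}
\label{prop:main}
Let $0<k<\ell\le m$, and let $T_L^{\ell-k:\ell},T_U^{\ell-k:\ell}$ be built
from parallelogram relaxations satisfying \eqref{eqn:valid}. For
$i\in[d_\ell]$, put
\[
\Delta_i:=\sum_{s=0}^{k-1}|W_i^{\ell-s:\ell}|\,(b_U^{\ell-s-1}-b_L^{\ell-s-1}).
\]
Then at every $x\in X:=X^{\ell-k-1}$, both $T_L^{\ell-k:\ell}(x)_i$ and
$T_U^{\ell-k:\ell}(x)_i$ are within $\Delta_i$ of
$\tilde f_i^{\ell-k:\ell}(x)$. In particular,
\begin{equation}
\label{eqn:tang}
\begin{aligned}
\min_{x\in X}T_L^{\ell-k:\ell}(x)_i
&\ge\min_{x\in X}\tilde f_i^{\ell-k:\ell}(x)-\Delta_i,\\
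\max_{x\in X}T_U^{\ell-k:\ell}(x)_i
&\le\max_{x\in X}\tilde f_i^{\ell-k:\ell}(x)+\Delta_i .
\end{aligned}
\end{equation}
\end{restatable}

The idea is to turn the network into its approximation one layer at a time,
from last to first. When the turn of layer $j$ comes, its input is still the
true one, and everything after it is already affine, with matrix
$W^{j+1:\ell}$. Replacing each neuron by one of its lines moves the output of
the layer by at most $b_U^j-b_L^j$. It therefore moves output $i$ by at most
$|W_i^{j+1:\ell}|(b_U^j-b_L^j)$, which is one term of $\Delta_i$.

\subsection{Approximation error of ReLU networks}
We now recover the remaining results of \cite[Section~3]{tang}. From here on,
$g^j=[\cdot]_+$, the biases $b^j$ are zero, and the bounds are those of IBP:
\[
\hat\alpha^j=[W^j]_+\alpha^{j-1}+[W^j]_-\beta^{j-1},\qquad
\hat\beta^j=[W^j]_+\beta^{j-1}+[W^j]_-\alpha^{j-1},
\]
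with $\alpha^j=[\hat\alpha^j]_+$ and $\beta^j=[\hat\beta^j]_+$. The interval
$[\hat\alpha_i^j,\hat\beta_i^j]$ is the exact range of $W_i^jy$ on $X^{j-1}$.
Hence $f^j$ maps $X^{j-1}$ into $X^j$, and \eqref{eqn:valid} holds for every
sub-network. The relaxation is the usual one, with $b_L^j=0$ and
\[
\big(D^j_{ii},\,(b_U^j)_i\big)=
\begin{cases}
(1,\,0) & \text{if } \hat\alpha_i^j\ge0,\\[2pt]
\Big(\frac{\hat\beta_i^j}{\hat\beta_i^j-\hat\alpha_i^j},\,
\frac{-\hat\alpha_i^j\hat\beta_i^j}{\hat\beta_i^j-\hat\alpha_i^j}\Big)
& \text{if } \hat\alpha_i^j<0<\hat\beta_i^j,\\[4pt]
(0,\,0) & \text{otherwise.}
\end{cases}
\]
Two formulas cover all three cases. First, the upper line is the chord of the
ReLU:
\begin{equation}
\label{eqn:chord}
D^j\hat\alpha^j+b_U^j=[\hat\alpha^j]_+,\qquad
D^j\hat\beta^j+b_U^j=[\hat\beta^j]_+ .
\end{equation}
Second, if $[\hat\alpha_i^j,\hat\beta_i^j]=[z-\rho,z+\rho]$ with $\rho>0$, then
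\begin{equation}
\label{eqn:width}
(b_U^j)_i=\frac{[\rho^2-z^2]_+}{2\rho}.
\end{equation}

We begin with one layer. Call a random test point \emph{isotropic} if
$\E x_0x_0^T=I$; the standard Gaussian used in \cite{tang} is an example.

\begin{restatable}[Error of a single layer]{proposition}{singlelayer}
\label{prop:single}
Let $W^1$ be any matrix and $i$ any row index.
\begin{enumerate}
\item Suppose $W_i^1\ne0$, and let $\kappa_i=\|W_i^1\|_1/\|W_i^1\|_2$. If $X^0$
is the $\ell_\infty$-ball of radius $\epsilon>0$ around an isotropic $x_0$,
then
\[
\E\Big(\min_{x\in X^0}T_L^1(x)_i-\min_{x\in X^0}[W_i^1x]_+\Big)
\le-\frac{\|W_i^1\|_2}{2}\Big[\epsilon\kappa_i-\frac1{\epsilon\kappa_i}\Big]_+ .
\]
\item For every $X^0$, we have
$\max_{x\in X^0}T_U^1(x)_i=\max_{x\in X^0}[W_i^1x]_+$.
\end{enumerate}
\end{restatable}

In \cite[Proposition~3.2]{tang}, the right-hand side of the first statement is
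$-c\,\|W_i^1\|_2\,(\epsilon\kappa_i-\frac1{\epsilon\kappa_i})$, where
$c=\Phi(\epsilon\kappa_i)-\frac12$ and $\Phi$ is the standard normal
distribution function. Since $0\le c\le\frac12$, our bound implies that one.

For the multi-layer results, all weight matrices are $d\times d$. The next
statement gives \cite[Proposition~3.3]{tang} on taking minima and maxima.

\begin{restatable}[Non-negative weights after the first layer]{proposition}{exactsub}
\label{prop:exact}
If all weights are non-negative and $1\le k\le\ell-2$, then
$T_L^{\ell-k:\ell}=\tilde f^{\ell-k:\ell}=T_U^{\ell-k:\ell}$ on
$X^{\ell-k-1}$.
\end{restatable}

Once the first layer is included, the error
\[
G_i:=\min_{x\in X^0}\tilde f_i^{1:m}(x)-\min_{x\in X^0}T_L^{1:m}(x)_i
\]
is as large as Proposition~\ref{prop:main} permits. The phase transition found
in \cite{tang} can then be read from a closed formula.

\begin{restatable}[Exact error and phase transition]{proposition}{transition}
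\label{prop:transition}
If $m\ge2$ and all weights are non-negative, then $G_i=W_i^{2:m}b_U^1$, and the
first inequality of \eqref{eqn:tang} is an equality for the whole network.
Suppose further that $d\ge2$, that every weight equals $d^{-p}$, and that $X^0$
is the $\ell_\infty$-ball of radius $\epsilon>0$ around $x_0$. Then, with
$\mu=\vec1^{\,T}x_0/d$,
\[
G_i=d^{(1-p)m}\,\frac{[\epsilon^2-\mu^2]_+}{2\epsilon}
\qquad\text{for all } i\in[d].
\]
Consequently, for any $\delta,B>0$:
\begin{enumerate}
\item If $p>1$ and $m\ge\frac1{p-1}\log_d\frac{\epsilon}{2\delta}$, then
$G_i\le\delta$ for every $x_0$.
\item If $p<1$, $\epsilon>\sqrt{1/d}$, $x_0$ is isotropic, and
$m\ge\frac1{1-p}\log_d\frac{2Bd}{\epsilon d-1/\epsilon}$, then $\E G_i\ge B$.
\end{enumerate}
\end{restatable}

This contains \cite[Proposition~3.4]{tang}, whose second depth threshold has
the larger factor $1/(\Phi(\epsilon\sqrt d)-\frac12)$ in place of $2$. The
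condition $m\ge2$ is implicit there: for $m=1$ nothing is relaxed, and $G_i=0$.

Finally, an explicit example shows that unrolling further can make the
certificate worse. It replaces the probabilistic existence argument for
\cite[Proposition~3.5]{tang}.

\begin{restatable}[Longer unrolling can be worse]{proposition}{unrolling}
\label{prop:unroll}
Let $B,\epsilon>0$ and $m\ge3$. Take $X^0=[-\epsilon,\epsilon]^d$ and
$W^j=\lambda I$ for all $j$, where $\lambda=(2B/\epsilon)^{1/m}$. Then for
$2\le k\le m-1$ and $i\in[d]$,
\[
\min_{x\in X^0}T_L^{1:m}(x)_i-\min_{x\in X^{k-1}}T_L^{k:m}(x)_i=-B .
\]
The same holds with $X^k$ in place of $X^{k-1}$.
\end{restatable}

We include both constraints because the statement in \cite{tang} has $X^k$,
whereas the input constraint for layer $k$ is $X^{k-1}$.

\clearpage
\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}
\mainbound*
\begin{proof}
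Let $x^{\ell-k-1}=x$ and $x^j=f^j(x^{j-1})$ be the forward pass. For
$\ell-k\le j<\ell$, the point $x^j$ lies in the hyper-rectangle $R^j$ between
$T_L^j(x^{j-1})$ and $T_U^j(x^{j-1})$, by \eqref{eqn:valid} and
Definition~\ref{defn:single}. With $A=W^{j+1:\ell}$, row $i$ of
Definition~\ref{defn:multi} reads
\[
T_L^{j:\ell}(x^{j-1})_i
=[A_i]_+T_L^j(x^{j-1})+[A_i]_-T_U^j(x^{j-1})+(b_L^{j+1:\ell})_i
=T_L^{j+1:\ell}(v^j)_i ,
\]
where $v^j$ is the vertex of $R^j$ selected by the signs of $A_i$. Since
$T_L^{\ell:\ell}(x^{\ell-1})=\tilde f^{\ell-k:\ell}(x)$, telescoping gives
\begin{equation}
\label{eqn:telescope}
\begin{aligned}
\tilde f_i^{\ell-k:\ell}(x)-T_L^{\ell-k:\ell}(x)_i
&=\sum_{j=\ell-k}^{\ell-1}
\Big(T_L^{j+1:\ell}(x^j)_i-T_L^{j:\ell}(x^{j-1})_i\Big)\\
&=\sum_{j=\ell-k}^{\ell-1}W_i^{j+1:\ell}\,(x^j-v^j).
\end{aligned}
\end{equation}
Both $x^j$ and $v^j$ lie in $R^j$, so $|x^j-v^j|\preceq b_U^j-b_L^j$. The sum
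is therefore at most $\Delta_i$ in absolute value (put $s=\ell-1-j$).
Exchanging $L$ and $U$ changes only the vertices, so the same estimate holds
for $T_U^{\ell-k:\ell}$. Taking extrema over $x$ gives \eqref{eqn:tang}.
\end{proof}

\paragraph{Comment:}
Facts (a)--(c) of the introduction are not concealed in this proof. It does not
matter which vertex $v^j$ is. If every neuron is replaced by an arbitrary one
of its two lines, the resulting affine function need not bound the network from
either side, yet the estimate still holds. For the vertices selected by $T_L$,
each term of \eqref{eqn:telescope} is non-negative, and for those of $T_U$ it
is non-positive, so (a) is a by-product.

Nor do the lines have to be parallel. In general $R^j$ has side lengths
$(T_U^j-T_L^j)(x^{j-1})$, and the same proof gives, for $*\in\{L,U\}$,
\[
\big|\tilde f^{\ell-k:\ell}(x)-T_*^{\ell-k:\ell}(x)\big|
\preceq\sum_{j=\ell-k}^{\ell-1}|W_*^{j+1:\ell}|\,(T_U^j-T_L^j)(x^{j-1}).
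\]
This covers CROWN, for which (b) and (c) fail in general.

\section{Proof of Proposition~\ref{prop:single}}
\singlelayer*
\begin{proof}
The ReLU and its two lines are non-decreasing in $W_i^1x$, so they are
minimized at $\hat\alpha_i^1$ and maximized at $\hat\beta_i^1$. By
\eqref{eqn:chord}, the second statement holds, and the difference of minima in
the first equals $-(b_U^1)_i$. Apply \eqref{eqn:width} with $z=W_i^1x_0$ and
$\rho=\epsilon\|W_i^1\|_1$. As $\E z^2=\|W_i^1\|_2^2$, convexity of $[\cdot]_+$
gives
\[
\E(b_U^1)_i\ge\frac{[\rho^2-\|W_i^1\|_2^2]_+}{2\rho}
=\frac{\|W_i^1\|_2}{2}\Big[\epsilon\kappa_i-\frac1{\epsilon\kappa_i}\Big]_+ .
\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}
\exactsub*
\begin{proof}
For $2\le j<m$ we have $\hat\alpha^j=W^j[\hat\alpha^{j-1}]_+\succeq0$, and so
\begin{equation}
\label{eqn:active}
D^j=I,\qquad b_U^j=b_L^j=0 .
\end{equation}
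Since $\ell-k\ge2$, Proposition~\ref{prop:main} applies with $\Delta_i=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:transition}}
\transition*
\begin{proof}
The matrices $W^{j:m}$ are non-negative, so $[A]_-=0$ at every step of
Definition~\ref{defn:multi}. As $b^j=b_L^j=0$, it follows that
\begin{equation}
\label{eqn:linear}
T_L^{j:m}(x)=W^{j:m}x\qquad\text{for } j\in[m].
\end{equation}
The ReLUs after the first layer receive non-negative inputs. Together with
\eqref{eqn:active} and \eqref{eqn:linear}, this yields
\[
\tilde f^{1:m}(x)=W^{2:m}[W^1x]_+,\qquad T_L^{1:m}(x)=W^{2:m}D^1W^1x .
\]
Both maps are non-decreasing in each coordinate of $x$, so both are minimized
at $\alpha^0$, where $W^1\alpha^0=\hat\alpha^1$. By \eqref{eqn:chord},
\[
G_i=W_i^{2:m}\big([\hat\alpha^1]_+-D^1\hat\alpha^1\big)=W_i^{2:m}b_U^1 .
\]
By \eqref{eqn:active}, this is $\Delta_i$ for $\ell=m$ and $k=m-1$.

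Now let every weight be $d^{-p}$, and put $\lambda=d^{1-p}$. Each first-layer
interval has center $\lambda\mu$ and radius $\lambda\epsilon$, so
\eqref{eqn:width} gives
$b_U^1=\lambda\frac{[\epsilon^2-\mu^2]_+}{2\epsilon}\vec1$. Since
$W^{2:m}\vec1=\lambda^{m-1}\vec1$, the formula for $G_i$ follows.

In the first case, $G_i\le\lambda^m\epsilon/2\le\delta$. In the second,
$\E\mu^2=1/d$, and hence
\[
\E G_i\ge\lambda^m\,\frac{\epsilon^2-1/d}{2\epsilon}
=\lambda^m\,\frac{\epsilon d-1/\epsilon}{2d}\ge B .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:unroll}}
\unrolling*
\begin{proof}
The first-layer intervals are $[-\lambda\epsilon,\lambda\epsilon]$, so
$D^1=I/2$ and $\alpha^j=0$ for all $j\ge1$. By \eqref{eqn:active} and
\eqref{eqn:linear}, $T_L^{1:m}(x)_i=\lambda^mx_i/2$, whose minimum on $X^0$ is
$-\lambda^m\epsilon/2=-B$. For $k\ge2$, the same equations give
$T_L^{k:m}(x)_i=\lambda^{m-k+1}x_i$, whose minimum on either $X^{k-1}$ or $X^k$
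is $0$.
\end{proof}

\end{document}
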